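# Exact multi-resolution models for Gaussian processes: a criterion for finite range decomposition and sharp lattice expansions of the Matérn family

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-resolution model writes a Gaussian process as a sum of independent levels, each built from compactly supported functions at one scale. We study when such a model is exact. Consider a covariance on $\mathbb R^d$ or $\mathbb Z^d$ that is bounded above and below, as a quadratic form, by a reference mixture of scales with geometrically varying weights. No stationarity, isotropy or Markov property is assumed. We prove that it is a sum of finite range covariances of the reference sizes if and only if it satisfies a simple inequality for test functions with separated supports. For this class, this answers a question of Brydges, Guadagni and Mitter. The same argument gives an exact expansion of any Matérn process on a cube, with independent coefficients and compactly supported functions of fixed overlap on dyadic lattices. For smoothness $\nu$, let $d_*=d-1$ if $\nu+d/2$ is an integer and $d_*=d$ otherwise. On the order of $l^{d_*}$ functions per node at level $l$ suffice for a model with independent coefficients to be equivalent in law to the Matérn process, and no smaller order does.

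**Keywords:** Finite range decomposition, Multi-resolution, Matérn covariance, Compactly supported basis, Equivalence of Gaussian measures

## 1 Introduction

Splitting a random field into independent contributions from different scales is a basic device in two subjects. In spatial statistics, compact support at each scale produces the sparse matrices needed for large data sets. In statistical mechanics, it lets the renormalization group integrate out one scale at a time. The ideal in both is a representation

$$g=\sum_l g_l \tag{1}$$

by independent Gaussian levels, where the correlations of $g_l$ vanish beyond a distance of order $2^{-l}$. Statistical models also expand each level as

$$g_l(x)=\sum_j\sum_{k=1}^{m_l}c_{ljk}\,\psi_{ljk}(x), \tag{2}$$

where $j$ runs over the nodes of a lattice and $\psi_{ljk}$ is supported within a fixed number of spacings of its node.

Nychka et al. (2015) use one Wendland function per node, with autoregressive coefficients. Their Theorem 4.1 shows, for a convolution version of the model, that geometric weights give a spectral tail within constant factors of the Matérn tail. This leaves open whether a sum of local levels can equal a given process, or even avoid being perfectly distinguishable from it. Brydges et al. (2004) ask which Gaussian processes have a decomposition (1), and Bauerschmidt (2013, Section 1.2) records the characterization as an open problem.

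With no constraint on the sizes of the levels that problem has an elementary answer (Proposition 4.1). Applications, however, need each level to be as small and as smooth as its scale suggests. Our first main result, Theorem 4.2, treats this version for every covariance comparable to a geometric mixture of scales. If (1) holds, then parts of the field separated by more than the range of level $l$ can be correlated only through coarser levels. We show that the resulting inequality is also sufficient, with no loss of smoothness.

Our second main result concerns (2) with independent coefficients. A Matérn process on a cube has an exact expansion of this form, with infinitely many rapidly decreasing functions per node (Theorem 5.1). For equivalence in law, the critical growth of $m_l$ is $l^d$ when $\nu+d/2$ is not an integer and $l^{d-1}$ when it is (Theorem 5.2). In the plane this is $l^2$ for the exponential covariance and $l$ for the Whittle covariance.

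The earlier finite range decompositions known to us start from a radial mixture or from a local operator. Hainzl and Seiringer (2002) treat radial functions. Brydges et al. (2004) and Brydges and Talarczyk (2006) average Poisson kernels, and Bauerschmidt (2013) uses the finite speed of wave propagation. Adams et al. (2013) and Buchholz (2018) add regularity in parameters and lower bounds for gradient fields. Exact expansions with compact support go back to the Lévy–Ciesielski construction, which extends to Gauss–Markov processes on the line (Taillefumier and Touboul 2010). The exact expansions of Meyer et al. (1999) and Bachmayr et al. (2018) allow fractional smoothness but lack compact support. The sparse constructions of Katzfuss (2017) and Schäfer et al. (2021) are approximations.

Three borrowed ideas enter the proofs. Division by a Fejér kernel comes from the factorization of strictly positive trigonometric polynomials (Dritschel 2004, Geronimo and Lai 2006). Testing on separated supports is a multiscale form of quasi-locality (Špakula and Tikuisis 2019). The split into near and far interactions is that of the fast multipole method (Greengard and Rokhlin 1987).

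Section 2 defines the model and Section 3 explains the construction. Section 4 gives the criterion, Section 5 treats the Matérn family and Section 6 concludes. The proofs are in the Appendix.

## 2 The spatial model

### 2.1 Processes and covariances

Let $\mathbb X$ be $\mathbb R^d$ or $\mathbb Z^d$. Test functions are smooth and compactly supported on $\mathbb R^d$, and finitely supported on $\mathbb Z^d$. A real kernel $A$, possibly a distribution, defines the form $A(f,f')=\iint A(x,y)f(x)\overline{f'(y)}$. It has *range* $r$ if it is supported in $|x-y|\le r$. A *covariance* is a symmetric nonnegative form, and all processes are Gaussian with mean zero. In law, (1) means that the covariance of $g$ is the sum of those of the $g_l$.

We write $A\preceq A'$ if $A'-A$ is nonnegative, and $A\asymp A'$ if each is at most a constant multiple of the other. A spectral density $w(\xi)$ is identified with its stationary covariance, and $\|f\|_w^2=w(f,f)$. On $\mathbb Z^d$ densities are periodic and $|\xi|$ is the distance to $2\pi\mathbb Z^d$. Finally, $|A|\le w$ means that $|A(f,f')|\le\|f\|_w\|f'\|_w$ for all test functions.

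### 2.2 The reference mixture

Fix $N>0$ and positive weights $\alpha_l$, $l\in\mathbb Z$, with $\sum_{l\le0}\alpha_l<\infty$. Put $\beta_l=2^{-ld}\alpha_l$ and

$$b_l(\xi)=\beta_l(1+2^{-l}|\xi|)^{-N},\qquad B_l=\sum_{k<l}b_k,\qquad b=\sum_l b_l .$$

On $\mathbb R^d$ with $N>d$, the density $b_l$ describes a level with scale $2^{-l}$, variance proportional to $\alpha_l$ and smoothness set by $N$. The convolution levels of Nychka et al. (2015) have this form up to constants. We assume that for some $\gamma>0$ and $l_0\in\{0,-\infty\}$,

$$2^{\gamma-N}\le\frac{\beta_{l+1}}{\beta_l}\le2^{-\gamma}\quad(l\ge l_0),\qquad 2^{\gamma}\le\frac{\beta_{l+1}}{\beta_l}\le2^{1/\gamma}\quad(l<l_0). \tag{3}$$

Then $b$ is integrable near the origin and bounded away from it. The case $l_0=0$ is short memory and $l_0=-\infty$ is long memory. The main example is

$$\alpha_l=2^{-2\nu l}\ \ (l\ge0),\qquad\alpha_l=2^{\tau l}\ \ (l\le0), \tag{4}$$

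with $\nu,\tau>0$, $\tau\ne d$ and $N>2\nu+d$. On $\mathbb R^d$ this gives $b\asymp|\xi|^{-2\nu-d}$ for $|\xi|\ge1$ and $b\asymp|\xi|^{\min(\tau-d,0)}$ for $|\xi|\le1$.

### 2.3 Lattice expansions

Fix an overlap $\theta>\sqrt d/2$. Given a base spacing $\delta$, let $U_{l,j}$ be the closed ball with center $\delta2^{-l}j$, $j\in\mathbb Z^d$, and radius $\theta\delta2^{-l}$. A *lattice expansion* is a series (1)–(2) in which the $c_{ljk}$ are independent standard normal variables and $\psi_{ljk}$ is supported in $U_{l,j}$. The shapes of the functions are free and $m_l$ may be infinite. The planar choice $\theta=2.5$ of Nychka et al. (2015) is allowed.

## 3 Strategy of the construction

Cutting a kernel into pieces by distance gives finite range but destroys positivity. Cutting by frequency has the opposite effect. We begin with a *signed* decomposition $C=\sum A_l$ and regard it as a block diagonal matrix indexed by level.

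The levels are redundant, so many matrices represent the same $C$. One of them is nonnegative, but it couples all levels. That matrix can be approximated in norm by banded matrices that still represent $C$ *exactly*. The lower bound on $C$ absorbs the approximation error, which leaves a banded matrix that is strictly positive. Such a matrix is an exact sum of positive blocks, each involving a bounded number of adjacent levels. These blocks are the covariances of the $g_l$.

## 4 Properties of the covariance model

### 4.1 Decompositions without size constraints

Let $\mathcal H_R$ be the closed span of the variables $g(f)$ with $f$ supported in $|x|>R$.

**Proposition 4.1** (i) A Gaussian process is a countable sum of independent finite range Gaussian processes if and only if $\bigcap_R\mathcal H_R=\{0\}$.

(ii) A nonzero continuous stationary covariance is a countable sum of stationary finite range covariances if and only if it has a lower semicontinuous spectral density that dominates, almost everywhere, the density of some nonzero finite range covariance.

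Part (i) is a spatial Wold decomposition. Neither part says how large the pieces are.

### 4.2 Decompositions with levels of the natural size

**Theorem 4.2** Assume (3), fix $\theta>\sqrt d/2$, and let $C$ be a covariance on $\mathbb X$ with $C\asymp b$. The following statements, each for some constants $K,\delta>0$, are equivalent.

(a) For every $l$, and all test functions whose supports are more than $\delta2^{-l}$ apart,
$$|C(f,f')|\le K\|f\|_{B_l}\|f'\|_{B_l}.$$

(b) $C=\sum_lC_l$, where $C_l$ has range $\delta2^{-l}$ and $0\preceq C_l\preceq Kb_l$.

(c) Statement (b) holds with, in addition, $C_l\succeq b_l/K$ and $C_l=\sum_jC_{l,j}$, where $C_{l,j}$ is a covariance supported in $U_{l,j}\times U_{l,j}$.

Among covariances sharing the constants in $C\asymp b$ and in (a), the $C_l$ in (c) can be chosen to depend affinely on $C$, and to be stationary when $C$ is.

The exponent $N$ is the same in all three statements. Affine dependence means that mixing two targets simply mixes their levels.

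**Corollary 4.3** In the setting of Theorem 4.2, suppose that (a) holds, $\mathbb X=\mathbb R^d$ and $N>d$. Then the process has an exact lattice expansion with
$$\|\partial^a\psi_{ljk}\|_\infty\le K\alpha_l^{1/2}\,2^{l|a|}\,k^{-(N-d-2|a|)/(2d)}\qquad\text{for }2|a|<N-d.$$

For smooth levels the criterion reduces to classical kernel estimates.

**Corollary 4.4** Take the weights (4) on $\mathbb R^d$ and let $C\asymp b$. Statements (a)–(c) hold for every $N>2\nu+d$ if and only if $C$ is smooth off the diagonal and its derivatives in $(x,y)$ satisfy
$$|\partial^aC(x,y)|\le K_a\begin{cases}|x-y|^{2\nu-|a|},&0<|x-y|\le1,\ |a|>2\nu,\\ |x-y|^{-\tau-|a|},&|x-y|\ge1,\ |a|\ge0.\end{cases} \tag{5}$$

This covers finite mixtures of Matérn covariances. It also covers the nonstationary processes $v(x)g(T(x))$ formed from them, where $v$ is smooth and positive, $T$ is a smooth diffeomorphism, and $v=1$, $T(x)=x$ outside a bounded set.

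**Corollary 4.5** Let $0<\tau<d$. Suppose that a stationary covariance on $\mathbb Z^d$ has spectral density $S\asymp|\xi|^{\tau-d}$, smooth away from the origin, with $|\partial^aS|\le K_a|\xi|^{\tau-d-|a|}$ for all $a$. Then (a)–(c) hold with $\alpha_l=2^{\tau l}$ for every $N>d-\tau$.

## 5 The Matérn process

Let $g$ have spectral density $(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$. Other ranges and variances follow by rescaling. Fix $\theta>\sqrt d/2$, $\delta>0$ and a cube $D\subset[-\delta/2,\delta/2]^d$. We use levels $l\ge0$ and compare laws on $L^2(D)$. Put

$$d_*=d-1\ \text{ if $s$ is an integer},\qquad d_*=d\ \text{ otherwise}.$$

Constants in this section depend only on $d,\nu,\theta,\delta$ and $D$.

**Theorem 5.1** On $D$, the process $g$ has an exact lattice expansion. If $d_*\ge1$, its functions satisfy
$$\|\psi_{ljk}\|_{H^s(\mathbb R^d)}\le K\exp(-ck^{1/d_*}).$$
If $d_*=0$, it has a bounded number of functions per node.

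**Theorem 5.2** (i) For every $\varepsilon\in(0,1)$ there is a lattice expansion with $m_l\le K(l+\log(2/\varepsilon))^{d_*}$ whose law is equivalent to that of $g$ and within total variation distance $\varepsilon$ of it.

(ii) Let $d_*\ge1$. There is $c>0$ such that every lattice expansion converging in mean square in $L^2(D)$, with all $m_l$ finite and $m_l\le c\,l^{d_*}$ for large $l$, has a law singular to that of $g$.

Hence the exponent $1/d_*$ in Theorem 5.1 cannot be increased. A bounded number of independent coefficients per node can reproduce a Matérn process, even up to equivalence, only when $d=1$ and $\nu$ is a half-integer. This is exactly the setting of the Lévy–Ciesielski construction.

## 6 Discussion and conclusions

For covariances comparable to a mixture satisfying (3), positivity adds no obstruction to finite range decomposition. A linear estimate on separated test functions decides the question. For the Matérn family, the price of independent coefficients is a power of the level, and the Markov property saves exactly one power.

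Some limits should be noted. The assumption $C\asymp b$ excludes spatially varying smoothness, and (3) excludes the borderline memory $\tau=d$. Our basis functions are not translates of one Wendland function, and the constants have not been optimized for computation. Theorem 5.2(ii) concerns independent coefficients, so it does not apply to autoregressive ones. It would be useful to know how much a sparse precision matrix can save.

## References

Adams, S., R. Kotecký, and S. Müller (2013), "Finite range decomposition for families of gradient Gaussian measures." *Journal of Functional Analysis*, 264, 169–206.

Bachmayr, M., A. Cohen, and G. Migliorati (2018), "Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients." *Journal of Fourier Analysis and Applications*, 24, 621–649.

Bauerschmidt, R. (2013), "A simple method for finite range decomposition of quadratic forms and Gaussian fields." *Probability Theory and Related Fields*, 157, 817–845.

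Bogachev, V. I. (1998), *Gaussian Measures*. American Mathematical Society.

Brydges, D. C., G. Guadagni, and P. K. Mitter (2004), "Finite range decomposition of Gaussian processes." *Journal of Statistical Physics*, 115, 415–449.

Brydges, D. and A. Talarczyk (2006), "Finite range decompositions of positive-definite functions." *Journal of Functional Analysis*, 236, 682–711.

Buchholz, S. (2018), "Finite range decomposition for Gaussian measures with improved regularity." *Journal of Functional Analysis*, 275, 1674–1711.

DLMF, *NIST Digital Library of Mathematical Functions*.

Dritschel, M. A. (2004), "On factorization of trigonometric polynomials." *Integral Equations and Operator Theory*, 49, 11–42.

Geronimo, J. S. and M.-J. Lai (2006), "Factorization of multivariate positive Laurent polynomials." *Journal of Approximation Theory*, 139, 327–345.

Greengard, L. and V. Rokhlin (1987), "A fast algorithm for particle simulations." *Journal of Computational Physics*, 73, 325–348.

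Hainzl, C. and R. Seiringer (2002), "General decomposition of radial functions on $\mathbb R^n$ and applications to $N$-body quantum systems." *Letters in Mathematical Physics*, 61, 75–84.

Katzfuss, M. (2017), "A multi-resolution approximation for massive spatial datasets." *Journal of the American Statistical Association*, 112, 201–214.

Meyer, Y., F. Sellan, and M. S. Taqqu (1999), "Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion." *Journal of Fourier Analysis and Applications*, 5, 465–494.

Nychka, D., S. Bandyopadhyay, D. Hammerling, F. Lindgren, and S. Sain (2015), "A multiresolution Gaussian process model for the analysis of large spatial datasets." *Journal of Computational and Graphical Statistics*, 24, 579–599. Numbering follows the preprint of August 2013.

Schäfer, F., T. J. Sullivan, and H. Owhadi (2021), "Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity." *Multiscale Modeling & Simulation*, 19, 688–730.

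Schumaker, L. L. (2007), *Spline Functions: Basic Theory*, third edition. Cambridge University Press.

Špakula, J. and A. Tikuisis (2019), "Relative commutant pictures of Roe algebras." *Communications in Mathematical Physics*, 365, 1019–1048.

Taillefumier, T. and J. Touboul (2010), "Multi-resolution Schauder approach to multidimensional Gauss–Markov processes." arXiv:1009.0533.

## Appendix

The constants $K,c>0$ may change from line to line. They never depend on the level, the node or the test functions. Three lemmas are stated and proved at the end.

For $\varphi\in C_c^\infty(\mathbb R^d)$, let $A\varphi_l$ denote the tapered kernel $A(x,y)\varphi(2^l(x-y))$. Fix a real, smooth $\chi$ supported in the unit ball with $\int\chi^2=1$, and put $\kappa(z)=\int\chi(z+u)\chi(u)\,du$.

### Proof of Proposition 4.1

(i) Suppose that $g=\sum g_j$ with independent finite range terms. Each $g_j(f)$ is orthogonal to $\mathcal H_R$ for large $R$. A variable in every $\mathcal H_R$ is therefore orthogonal to every $g(f)$, and so vanishes.

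Conversely, let $P_0=I$ and let $P_j$ project onto $\mathcal H_{2^j}$ for $j\ge1$. Then $P_j\to0$ strongly. The processes $g_j(f)=(P_{j-1}-P_j)g(f)$ are independent, sum to $g$, and vanish outside $|x|\le2^j$.

(ii) Finite range covariances have analytic densities, which gives necessity. Conversely, let the density $S$ dominate such a density $p\not\equiv0$. Put $r=\max(S/p,1)$ where $p>0$, and $r=1$ on the null set where $p=0$. Then $r$ is lower semicontinuous and may be taken even. So it is the increasing limit of bounded, even Lipschitz functions $u_j\ge1$, $j\ge1$.

Convolution with a band-limited kernel gives even band-limited functions $r_j$ with $|r_j-(u_j-2^{-j})|\le2^{-j-2}$. These are positive and increase to $r$. With $r_0=0$, the densities $p(r_j-r_{j-1})$ give the decomposition. ∎

### Proof of Theorem 4.2

Clearly (c) implies (b). Under (b), only levels $k<l$ contribute to the left side of (a), and the Cauchy–Schwarz inequality gives (a). We prove that (a) implies (c).

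Fix an integer $n\ge N$. Let $q_l$ be the Fourier transform of the uniform probability measure on $\mathbb X\cap(-2^{-l},2^{-l})^d$. It satisfies
$$|q_l|\le K(1+2^{-l}|\xi|)^{-1},\qquad|1-q_l|\le K\min(1,2^{-l}|\xi|).$$
Put $\sigma_l=1-(1-q_l^n)^n$ for $l\ge l_0$ and $\sigma_l=0$ otherwise. We identify Fourier multipliers with their convolution operators, so $\sigma_l$ has range $K2^{-l}$.

Put $\mu_k=\min(1,2^{-k}|\xi|)$ for $k>l_0$ and $\mu_k=1$ otherwise. Then
$$|\sigma_k|\le K(1+2^{-k}|\xi|)^{-n},\qquad|1-\sigma_k|+|1-\sigma_{k-1}|\le K\mu_k^n, \tag{6}$$
$$\mu_k^Nb_l\le K2^{-\gamma(k-l)}b_k\qquad(l\le k). \tag{7}$$
For $l_0\le l<k$, inequality (7) follows from $b_l\le\beta_l(2^{-l}|\xi|)^{-N}$ and (3). For $k\le l_0$ it is immediate from (3). The case $l<l_0<k$ combines these two.

*Step 1: a signed decomposition.* Choose an integer $V>n+14\delta$ and define
$$T_l^\pm=\big(1-e^{\mp iV2^{-l}\xi_1}q_l^n\big)^n .$$
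On $\mathbb Z^d$ these are used only for $l\le0$. The kernel of $T_l^\pm-I$ is supported in $\{\pm x_1\ge(V-n)2^{-l}\}$. Also $|T_l^\pm|\le K\min(1,2^{-l}|\xi|)^n$, so (7) gives
$$\big(|T_l^\pm|^2+|T_{l+1}^\pm|^2\big)B_l\le Kb_l. \tag{8}$$

Take an even $\varphi$ equal to one on $|z|\le4\delta$ and supported in $|z|\le5\delta$. Put $G_l(f,f')=C(T_l^+f,T_l^-f')$ and $F_l=G_l\varphi_l$. Then
$$F_l-F_{l+1}=G_l(\varphi_l-\varphi_{l+1})+(G_l-G_{l+1})\varphi_{l+1}. \tag{9}$$

Suppose that $\delta<2^l|x-y|<6\delta$ for all $x\in\operatorname{supp}f$ and $y\in\operatorname{supp}f'$. By the choice of $V$, the supports of $T_l^+f$ and $T_l^-f'$ are more than $\delta2^{-l}$ apart. Hence (a) and (8) give $|G_l(f,f')|\le K\|f\|_{b_l}\|f'\|_{b_l}$.

Now suppose only that $2^l|x-y|<6\delta$ on the supports. We have
$$(G_l-G_{l+1})(f,f')=C\big((T_l^+-T_{l+1}^+)f,\,T_l^-f'\big)+C\big(T_{l+1}^+f,\,(T_l^--T_{l+1}^-)f'\big).$$
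The identity cancels in each difference. So in each term the supports are at least $((V-n)/2-6\delta)2^{-l}>\delta2^{-l}$ apart, and the same bound holds. Applying Lemma A.2(ii) to both terms of (9) gives $|F_l-F_{l+1}|\le Kb_l$.

As $l\to-\infty$, the multipliers $T_l^\pm$ tend to one boundedly for $\xi\ne0$. Since $C\preceq Kb$, it follows that $F_l(f,f')\to C(f,f')$. For $l\ge0$, (3) and (8) give $|T_l^\pm|^2b\le K\beta_l$. By Lemma A.2(i), $F_l$ then has $L^2$ operator norm at most $K\beta_l$. On $\mathbb R^d$ this tends to zero as $l\to\infty$. On $\mathbb Z^d$ it gives $|F_0|\le Kb_0$, and we set $F_l=0$ for $l>0$.

The symmetric parts $A_l$ of $F_l-F_{l+1}$ therefore have range $5\delta2^{-l}$ and satisfy
$$C=\sum_lA_l,\qquad|A_l|\le Kb_l.$$

*Step 2: positivity.* By Lemma A.2(iii), $p_l=b_l\kappa_l$ has range $2^{1-l}$ and $p_l\asymp b_l$. Choose $\eta>0$ with $\eta\sum p_l\preceq C$. Let $\mathcal F_l$ be the completion of the test functions in $\|\cdot\|_{p_l}$. The forms $A_l$ define a bounded, self-adjoint, block diagonal operator $A$ on $\bigoplus\mathcal F_l$. Define $Q^J_{lk}:\mathcal F_k\to\mathcal F_l$ by
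$$Q^J_{lk}=\begin{cases}\sigma_k,&k=l-J,\\ \sigma_k-\sigma_{k-1},&|k-l|<J,\\ 1-\sigma_{k-1},&k=l+J,\\ 0,&|k-l|>J.\end{cases}$$
These multipliers satisfy $|Q^J_{lk}|^2b_l\le K2^{-\gamma|k-l|}b_k$. For $k>l$ this follows from (6) and (7). For $k\le l$ the multiplier vanishes unless $k\ge l_0$, and then we use (6) and $b_l\le2^{-\gamma(l-k)}\beta_k$.

The operator $Q^\infty$ maps a finite sequence $(f_k)$ of test functions to the constant sequence with value $f=\sum(\sigma_k-\sigma_{k-1})f_k$. On that sequence the form of $A-\eta I$ equals $C(f,f)-\eta\sum p_l(f,f)\ge0$. So Lemma A.1 applies and gives $M=\sum_tW_t$.

For finite $J$ we have $\sum_kQ^J_{lk}=1$, so $Q^J$ fixes constant sequences. The form of $M$ on constant sequences is therefore exactly $C$. Let $C_t$ be the form of $W_t$ on constant sequences. Then
$$C=\sum_tC_t,\qquad C_t\asymp\sum_{t-m<k\le t}p_k\asymp b_t.$$
The form $C_t$ is built from $A_l$, $p_l$ and $\sigma_l$ with $|l-t|$ bounded. It therefore has range $r2^{-t}$ for a fixed $r$.

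The numbers $\eta,J,m$ depend only on the constants in the hypotheses. All operations are affine in $C$ and commute with translations. This proves the last assertion of the theorem.

*Step 3: localization at nodes.* Take an even $\varphi\in C_c^\infty$ equal to one near $|z|\le r$. As $R\to\infty$, the function $\varphi(z)(1/\kappa(z/R)-1)$ tends to zero with all its derivatives. Since $C_l\asymp b_l$, Lemma A.2(i) shows that for one large $R$ all the kernels
$$Y_l(x,y)=C_l(x,y)/\kappa(2^l(x-y)/R),$$
taken as zero off the support of $C_l$, are covariances. Moreover,
$$C_l(x,y)=\int\chi(2^lx/R-u)\,Y_l(x,y)\,\chi(2^ly/R-u)\,du. \tag{10}$$
Each integrand is a covariance supported, in both variables, in a ball of radius $R2^{-l}$. Choose a new $\delta\ge\max(r,R/(\theta-\sqrt d/2))$. Assigning each ball to the node nearest its center defines the $C_{l,j}$. ∎

### Proofs of the corollaries

*Corollary 4.3.* Write $C_{l,j}(x,y)=\alpha_l\Gamma(2^lx,2^ly)$. Then $\Gamma$ is supported in a ball of fixed radius and $0\preceq\Gamma\preceq K(1+|\xi|)^{-N}$. So $\Gamma^{1/2}$ maps $L^2$ boundedly into the functions in $H^{N/2}$ supported in that ball. The embedding of this space in $L^2$ has singular values $O(k^{-N/(2d)})$.

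Diagonalizing gives $\Gamma=\sum\psi_k\otimes\psi_k$ with $\|\psi_k\|_2\le Kk^{-N/(2d)}$ and $\|\psi_k\|_{H^{N/2}}\le K$. Split the Fourier integral for $\partial^a\psi_k$ at $|\xi|=k^{1/d}$, apply Cauchy–Schwarz to each part, and undo the scaling. ∎

*Corollary 4.4.* Under (b) with $N$ large, Cauchy–Schwarz gives $|\partial^aC_l|\le K\alpha_l2^{l|a|}$. Summing over the levels with $\delta2^{-l}\ge|x-y|$ gives (5).

For the converse, note that
$$|\partial^aE|\le K_a\alpha_k2^{k|a|}(1+2^k|x-y|)^{-d-\epsilon}\ \text{ for all }a\quad\Longrightarrow\quad|E|\le Kb_k, \tag{11}$$
for any fixed $\epsilon>0$. To see this, apply $(1-4^{-k}\Delta)^n$ in each variable and use Schur's test.

Take $\varphi$ equal to one on $|z|\le1$ and supported in $|z|\le2$. For $l\le0$, the kernel $C$ agrees with $\sum_{k<l}C(\varphi_k-\varphi_{k+1})$ beyond distance $2^{1-l}$. Each term satisfies (11), which gives (a).

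For $l>0$, write $C=C(\sigma_l\cdot,\sigma_l\cdot)+E$. The first term is bounded by $K\sigma_l^2b\le KB_l$. Since $\sigma_l$ reproduces polynomials of degree less than $n$, Taylor's formula and (5) give
$$|\partial^aE|\le K_a2^{-ln}|x-y|^{2\nu-n-|a|}\qquad\text{for }|x-y|\ge K2^{-l}.$$
Cut $E$ off smoothly to this region. As $n>2\nu+d$, (11) bounds the result by $Kb_l\le KB_l$. So (a) holds for large $\delta$. ∎

*Corollary 4.5.* Use a smooth dyadic partition to write $S=\sum_{k\le0}S_k$, with $S_k$ supported where $|\xi|\asymp2^k$. The terms with $k<l$ sum to at most $KB_l$.

For $k\ge l$, subtracting the tapered kernel $S_k\varphi_l$ changes nothing beyond distance $2^{1-l}$. All moments of $\hat\varphi$ of positive order vanish. So Taylor's formula bounds the symbol of $S_k-S_k\varphi_l$ by
$$K\beta_k2^{-(n+1)(k-l)}(1+2^{-k}|\xi|)^{-n}\le K2^{-(k-l)}b_l.$$
Summing over $k$ gives (a). ∎

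### Proof of Theorem 5.1

We apply Lemma A.1 to a system of piecewise analytic functions on $\mathbb R^d$. Let $C$ be the Matérn covariance.

*Step 1: a redundant system.* Fix an integer $n>2s$. Let $\zeta$ be the tensor product B-spline of degree $n$ supported in $[0,n+1]^d$, and put $\zeta_{l,j}=\zeta(2^l\cdot-j)$. Then $\sum_j\zeta_{l,j}=1$. For $k\ge l$,
$$\zeta_{l,j}=\sum_ih_{ij}\zeta_{k,i},\qquad h_{ij}\ge0,\quad\sum_jh_{ij}=1, \tag{12}$$
where only those $\zeta_{k,i}$ supported within $\operatorname{supp}\zeta_{l,j}$ occur.

Let $V_l$ be the square integrable tensor product splines of degree $2n$ and class $C^{n-1}$ on the grid $2^{-l}\mathbb Z^d$. These spaces are nested, and $V_l$ contains $\zeta_{l,j}$ times any polynomial of degree less than $n$. We use two standard facts (Schumaker 2007):

- $V_l$ has an $L^2$-stable local B-spline basis with a fixed number $n_0$ of functions per node. We list those at node $j$ in a vector $\mathbf B_{l,j}$.
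- There are uniformly bounded projections $\Pi_l:L^2\to V_l$ of range $K2^{-l}$.

Set $\Pi_{-1}=0$.

Let $\Omega_{l,j}\subset\mathbb C^d$ be the polydisc with center $2^{-l}j$ and radius $4(n+1)2^{-l}$. Let $\mathcal A_{l,j}$ be the real Hilbert space of holomorphic functions $v$ on $\Omega_{l,j}$ that are real at real points, with the $L^2$ norm for normalized volume. If $s$ is an integer, we also require that $(1-\Delta)^sv$ be a polynomial of degree less than $n$. In either case $\mathcal A_{l,j}$ contains all polynomials of degree less than $n$.

For $l\ge0$ put $\mathcal F_l=\bigoplus_j(\mathbb R^{n_0}\oplus\mathcal A_{l,j})$ and
$$\mathcal S_l(z,v)=2^{-l\nu}\sum_j\big(z_j\cdot\mathbf B_{l,j}+\zeta_{l,j}v_j\big).$$
Cauchy's estimates, bounded overlap and interpolation give $\|\mathcal S_lx\|_{H^t}\le K2^{l(t-s)}\|x\|$ for $0\le t\le n$. Taking $t=s\pm\epsilon$ shows that the $H^s$ inner products between levels $k$ and $l$ decay like $2^{-\epsilon|k-l|}$. So $\mathcal S=\sum\mathcal S_l$ is bounded from $\bigoplus\mathcal F_l$ into $H^s$. With adjoints taken in $L^2$, this means that
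$$\eta\,\mathcal S\mathcal S^*\preceq C\quad\text{for some }\eta>0. \tag{13}$$

*Step 2: a signed representation.* The Bessel series gives $C(z)=u_1(|z|^2)+|z|^{2\nu}u_2(|z|^2)$ with $u_1,u_2$ entire. When $\nu$ is an integer, the second term has an extra factor $\log|z|$. Let $P_l(z)$ consist of the terms of degree at most $2\nu$ in $u_1(|z|^2)$. When $\nu$ is an integer, add $u_2(0)|z|^{2\nu}\log2^{-l}$.

For $z=2^{-l}w$ with $w$ in a bounded subset of $\mathbb C^d$, we then have $(P_l-P_{l-1})(z)=O(4^{-l\nu})$. Also $(C-P_l)(z)=O(4^{-l\nu})$, provided that $w$ is real or $\operatorname{Re}\sum w_i^2\ge1$.

Fix a large $\Lambda$ and put
$$R_l(x,y)=\sum_{j,j'}\zeta_{l,j}(x)\zeta_{l,j'}(y)\begin{cases}C(x-y),&|j-j'|>\Lambda,\\ P_l(x-y),&|j-j'|\le\Lambda.\end{cases}$$
Then $R_l\to C$ uniformly. By (12), the factor multiplying $\zeta_{l,j}(x)\zeta_{l,j'}(y)$ in $R_l-R_{l-1}$ is

- $P_l-P_{l-1}$ if $|j-j'|\le\Lambda$;
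- $\lambda(C-P_{l-1})$ for some $\lambda\in[0,1]$ if $\Lambda<|j-j'|\le3\Lambda$;
- zero otherwise.

Each factor is holomorphic and $O(4^{-l\nu})$ on $\Omega_{l,j}\times\Omega_{l,j'}$. For integer $s$ we have $(1-\Delta)^sC=0$ away from the origin. So in all cases the factor lies in $\mathcal A_{l,j}\otimes\mathcal A_{l,j'}$. The factors in $R_0$ lie in the same spaces and decay exponentially in $|j-j'|$.

It follows that $C=\mathcal SA\mathcal S^*$, where $A=\bigoplus A_l$ is bounded and self-adjoint. For $l\ge1$, the block $A_l$ links only nodes with $|j-j'|\le3\Lambda$.

*Step 3: moving between levels.* For $w\in V_k$, let $\mathcal R_kw\in\mathcal F_k$ be the spline coefficients with $\mathcal S_k\mathcal R_kw=w$. Then $\|\mathcal R_kw\|\le K2^{ks}\|w\|_2$.

Take $x=(z,v)\in\mathcal F_l$ and put $u=\mathcal S_lx$. For $k\ge l+2$, define $y_k\in\mathcal F_k$ to have no spline part and analytic components
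$$2^{(k-l)\nu}\sum_jh_{ij}\,(v_j-\mathrm T_{k,i}v_j).$$
Here $\mathrm T_{k,i}$ is the Taylor polynomial of degree $n-1$ at $2^{-k}i$.

If $h_{ij}\ne0$, then $\Omega_{k,i}$ lies in the concentric half of $\Omega_{l,j}$. The Taylor remainder is therefore at most $K2^{-n(k-l)}\|v_j\|$ on $\Omega_{k,i}$. Each $j$ is linked to at most $K2^{d(k-l)}$ indices $i$, so
$$\|y_k\|\le K2^{-(n-s)(k-l)}\|x\|.$$
By (12), $u-\mathcal S_ky_k\in V_k$. Hence $y_k'=y_k-\mathcal R_k\Pi_k\mathcal S_ky_k$ satisfies
$$u-\Pi_ku=\mathcal S_ky_k',\qquad\|y_k'\|\le K2^{-(n-s)(k-l)}\|x\|. \tag{14}$$

For $2\le J\le\infty$ and $k\ge0$ define
$$\mathcal P^J_{kl}x=\begin{cases}\mathcal R_k\Pi_ku,&k=l-J,\\ \mathcal R_k(\Pi_k-\Pi_{k-1})u,&|k-l|<J,\\ \mathcal R_k(\Pi_k-\Pi_{k-1})u+y_k',&k=l+J,\\ 0,&|k-l|>J.\end{cases}$$
These blocks have norm at most $K2^{-s|k-l|}$. For $k\le l+2$ use $\|u\|_2\le K2^{-ls}\|x\|$. For larger $k$, and for $y_k'$, use (14). For finite $J$, telescoping gives $\mathcal S\mathcal P^J=\mathcal S$.

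The adjoint of $\mathcal P^\infty$ maps any sequence with finitely many nonzero levels to $\mathcal S^*f$ for some $f\in L^2$. By (13), $\mathcal P^\infty(A-\eta I)\mathcal P^{\infty*}\succeq0$. Lemma A.1, with $Q^J=\mathcal P^{J*}$ and $\mathcal F_l=\{0\}$ for $l<0$, now gives
$$C=\mathcal SM\mathcal S^*=\sum_{t\ge0}\mathcal SW_t\mathcal S^*.$$

*Step 4: localization.* For $t>m+J$, the block $A_0$ does not enter $W_t$. So $W_t$ links each node only to a bounded number of nodes, all within distance $K2^{-t}$. Divide the entry linking positions $x,x'$ by $\kappa(2^t(x-x')/R)$. Since $W_t$ is uniformly positive on its levels, the result is positive for one large $R$.

Apply (10) to the node positions and split the integral into unit cubes. This gives $W_t=\sum_iW_{t,i}$, with terms that are nonnegative and uniformly bounded. Each involves a bounded number of nodes in a ball of radius $K2^{-t}$.

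Fix a large $t_0$. For $t>t_0$, the functions involved in $W_{t,i}$ are all supported in some $U_{t-t_0,j}$, and each such ball receives a bounded number of terms. For $t\le t_0$, keep only the finitely many nodes whose functions meet $D$. Multiply these functions by a smooth cutoff that equals one on $D$ and is supported in $U_{0,0}$.

On $D$ we obtain $C=\sum_{l,j}T_{l,j}T_{l,j}^*$. Here $T_{l,j}$ is a uniformly bounded map into a bounded number of node spaces, followed by $\mathcal S$ and possibly the cutoff. Its range consists of functions supported in $U_{l,j}$.

*Step 5: counting.* The functions in $\mathcal A_{l,j}$ that vanish to order $p$ at the center form a subspace of codimension at most $Kp^{d_*}$. For noninteger $s$ this counts Taylor coefficients. For integer $s$, the differential equation determines all Taylor coefficients of order less than $p$ from those with fewer than $2s$ derivatives in $x_1$, together with the polynomial $(1-\Delta)^sv$.

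On this subspace, the Schwarz lemma and Cauchy's estimates give $\|2^{-l\nu}\zeta_{l,j}v\|_{H^s}\le Ke^{-cp}\|v\|$. So $T_{l,j}$, as a map into $H^s$, is within $Ke^{-cp}$ of an operator of rank $Kp^{d_*}$. Its singular value decomposition supplies the $\psi_{ljk}$. If $d_*=0$, let $p\to\infty$. ∎

### Proof of Theorem 5.2

We use the Feldman–Hájek theorem (Bogachev 1998). Two centered Gaussian laws are either singular or equivalent. They are equivalent exactly when the second covariance, expressed in the Cameron–Martin space of the first, is an invertible operator $I+H$ with $H$ Hilbert–Schmidt.

(i) If $d_*=0$, use Theorem 5.1 directly. Otherwise keep the first $K(l+\log(2/\varepsilon))^{d_*}$ functions at each node. Only $O(2^{ld})$ balls of level $l$ meet $D$. So for large $K$, the squared $H^s$ norms of the omitted functions that meet $D$ sum to at most $\varepsilon/2$.

The Cameron–Martin norm on $D$ is at most the $H^s$ norm. Hence $H\preceq0$ and $\operatorname{tr}|H|\le\varepsilon/2$. The laws are equivalent, and their Kullback–Leibler divergence is at most $\|H\|_{\rm HS}^2/2$. Pinsker's inequality finishes the proof.

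(ii) We build two separated families of test functions whose cross-covariance is far from having low rank. Let $G,E,E'$ be as in Lemma A.3, and fix an integer $n\ge s+1$.

For a large integer $p$, let $\mathcal Q_p$ be the polynomials of degree less than $p$. If $s$ is an integer, keep only those annihilated by $\Delta^s$. Then $\dim\mathcal Q_p\le Kp^{d_*}$.

Restrict both $L^2(E)$ and $L^2(E')$ to functions orthogonal to $\mathcal Q_p$ and to all polynomials of degree less than $n$. By Lemma A.3 and interlacing of singular values, the restricted spaces contain orthonormal families, each of size $p^{d_*}$, whose pairing through $G$ has smallest singular value at least $e^{-K_1p}$.

Translate both families by $\Lambda i$ for $i$ in a finite subset of $\mathbb Z^d$, where $\Lambda\ge10$. Consider two cells whose centers are a distance $t\ge\Lambda$ apart. For $y$ in the second, $G(\cdot-y)$ is holomorphic and $O(t^{2\nu+1})$ on a polydisc of radius $ct$ about the center of the first. Its Taylor polynomial of degree $p-1$ lies in $\mathcal Q_p$, because $\Delta^sG=0$ off the origin when $s$ is an integer. The block pairing these cells therefore has norm at most $Kt^{2\nu+1}(K/t)^p$.

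Fix $\Lambda$ large. For all large $p$, these bounds sum over the other cells to at most $e^{-K_1p}/2$. So the full pairing matrix has smallest singular value at least $e^{-K_1p}/2$.

Every $f$ in the span of either translated family has vanishing moments of degree less than $n$ in each cell. Poincaré's inequality on the cells gives $|\langle f,\phi\rangle|\le K\|f\|_2\|\nabla^n\phi\|_2$. Therefore
$$\int|\hat f|^2\big(|\xi|^{-2s}+|\xi|^{-2s-2}\big)\,d\xi\le K\|f\|_2^2. \tag{15}$$
On such functions, the density $|\xi|^{-2s}$ has kernel a nonzero multiple of $G$.

Put $r=4\theta\delta2^{-l}$. The rescaled process $r^{-\nu}g(r\,\cdot)$ has density $(r^2+|\xi|^2)^{-s}$, which differs from $|\xi|^{-2s}$ by at most $sr^2|\xi|^{-2s-2}$. Use all cells contained in $D/r$. Take $p=\lfloor c_1l\rfloor$, with $c_1$ so small that $e^{K_1p}\le2^{l/4}$. By (15), for large $l$ the cross-covariance matrix $\mathbf C$ of the rescaled process between the two families has
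$$\text{size }n_l\ge c_22^{ld}l^{d_*}\quad\text{and}\quad\text{smallest singular value at least }c_22^{-l/4}.$$

In the original units the two families are supported at least $3\theta\delta2^{-l}$ apart. No basis function of level $l$ or finer meets both. The corresponding matrix $\tilde{\mathbf C}$ for the lattice expansion therefore has rank at most $K\sum_{k<l}2^{kd}m_k$. If the constant in (ii) is small, this is at most $n_l/2$ for large $l$. Then
$$\|\mathbf C-\tilde{\mathbf C}\|_{\rm HS}^2\ge\tfrac12n_lc_2^22^{-l/2}\longrightarrow\infty.$$
If the laws were equivalent, (15) would bound the left side by $K\|H\|_{\rm HS}^2$. So they are singular. ∎

### Three lemmas

**Lemma A.1** Let $A$ be bounded, self-adjoint and block diagonal on a Hilbert sum $\bigoplus_{l\in\mathbb Z}\mathcal F_l$, and let $\eta,\epsilon>0$. For $2\le J\le\infty$, let $Q^J$ have blocks with $\|Q^J_{lk}\|\le K2^{-\epsilon|l-k|}$, equal to $Q^\infty_{lk}$ for $|l-k|<J$ and to zero for $|l-k|>J$. Suppose that $Q^{\infty*}(A-\eta I)Q^\infty\succeq0$. Then there are finite $J,m$, depending only on $\|A\|,\eta,\epsilon,K$, such that
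$$M:=Q^{J*}(A-\eta I)Q^J+\eta I=\sum_tW_t.$$
Here $W_t$ has blocks $M_{kk'}/(m-|k-k'|)$ for $t-m<k,k'\le t$ and zero blocks otherwise. On those levels $W_t\asymp I$, uniformly in $t$.

*Proof.* Summing block diagonals shows that the $Q^J$ are uniformly bounded and that $\|Q^J-Q^\infty\|=O(2^{-\epsilon J})$. So $M\succeq\eta I/2$ for large $J$. Also $M_{kk'}=0$ when $|k-k'|>2J$.

For $m>2J$, let $M'$ have blocks $M_{kk'}\,m/(m-|k-k'|)$ on this band and zero elsewhere. Then
$$\|M'-M\|\le(4J+1)\frac{2J}{m-2J}\|M\|,$$
so $M'\succeq\eta I/4$ for large $m$. The operator $mW_t$ is the compression of $M'$ to $m$ consecutive levels, which gives the bounds. A pair $k,k'$ in the band belongs to exactly $m-|k-k'|$ such windows, which gives the sum. ∎

**Lemma A.2** Put $[\varphi]=(2\pi)^{-d}\int|\hat\varphi(\omega)|(1+|\omega|)^Nd\omega$.

(i) If $|A|\le b_l$, then $|A\varphi_l|\le[\varphi]b_l$. Tapering multiplies the $L^2$ operator norm by at most $[\varphi]$.

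(ii) Let $O$ be an open set containing $\operatorname{supp}\varphi$. Suppose that $|A(f,f')|\le\|f\|_{b_l}\|f'\|_{b_l}$ whenever $2^l(\operatorname{supp}f-\operatorname{supp}f')\subset O$. Then $|A\varphi_l|\le Kb_l$.

(iii) $b_l\kappa_l\asymp b_l$.

*Proof.* With $e_\omega(x)=e^{i2^l\omega\cdot x}$, Fourier inversion gives
$$(A\varphi_l)(f,f')=(2\pi)^{-d}\int\hat\varphi(\omega)\,A(e_\omega f,e_\omega f')\,d\omega.$$
The ratio $b_l(\xi+2^l\omega)/b_l(\xi)$ lies between $(1+|\omega|)^{-N}$ and $(1+|\omega|)^N$. This proves (i). It also proves (iii), because $\hat\kappa\ge0$.

For (ii), take a real $\rho\in C_c^\infty$ with integral one and very small support. Put $f_u=\rho(2^l\cdot-u)f$, so that $f=\int f_u\,du$. The term $(A\varphi_l)(f_u,f'_{u'})$ vanishes unless $u-u'$ is close to $\operatorname{supp}\varphi$. In that case the hypothesis applies to all modulations and bounds the term by $[\varphi]\|f_u\|_{b_l}\|f'_{u'}\|_{b_l}$.

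The integral $\int\|f_u\|_{b_l}^2du$ is the form $b_l$ tapered by the autocorrelation of $\rho$. By (i) it is at most $K\|f\|_{b_l}^2$. Since $u-u'$ is bounded, Cauchy–Schwarz completes the proof. ∎

**Lemma A.3** Let $d_*\ge1$. Put $G(z)=|z|^{2\nu}$, multiplied by $\log|z|$ if $\nu$ is an integer. There is $\rho\in(0,1/4]$ such that, with $E=\{|x|\le\rho\}$ and $E'=\{1\le|y|\le2\}$, the operator $L^2(E')\to L^2(E)$ with kernel $G(x-y)$ has $k$th singular value at least $\exp(-Kk^{1/d_*})$ for all large $k$.

*Proof.* Let $Y_{j,i}$ be real spherical harmonics of degree $j$, orthonormal for the uniform probability measure. When $d=1$, only $j=0,1$ occur. The Gegenbauer generating function and connection formula (DLMF, §§18.12 and 18.18) give, for $|x|<|y|$,
$$|x-y|^{2\nu}=\sum_{j,k\ge0}\frac{(-\nu)_{j+k}(1-s)_k}{(d/2)_{j+k}\,k!}\,|x|^{j+2k}|y|^{2\nu-j-2k}\sum_iY_{j,i}\Big(\frac x{|x|}\Big)Y_{j,i}\Big(\frac y{|y|}\Big),$$
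where $(\cdot)_k$ is the rising factorial.

If $\nu$ is an integer, differentiate in $\nu$. The terms with $j+k\le\nu$ have fixed finite rank and can be discarded. In the others, the vanishing factor of $(-\nu)_{j+k}$ is replaced by $-1$.

In all cases a retained coefficient vanishes exactly when $s$ is an integer and $k\ge s$. The other coefficients are bounded above and below in absolute value by constant multiples of fixed powers of $1+j+k$. At least $cp^{d_*}$ triples $(j,i,k)$ with $j+2k<p$ have a nonzero coefficient.

Substitute $x=\rho x'$, which changes all singular values by the same factor. Truncate the series at $j+2k<2p$. The result is $X\mathsf DY^*$, where $\mathsf D$ is diagonal and holds the coefficients times $\rho^{j+2k}$. The columns of $X$ and $Y$ are the functions $|x'|^{j+2k}Y_{j,i}$ and $|y|^{2\nu-j-2k}Y_{j,i}$.

The coefficient vector of a polynomial of degree at most $2p$ has norm at most $e^{Kp}$ times its $L^2[1/2,1]$ norm. Together with orthogonality of the harmonics, this shows that $X$ and $Y$ are bounded below by $e^{-Kp}$. The truncated operator therefore has $cp^{d_*}$ singular values of size at least $e^{-Kp}\rho^p$. The omitted tail has norm at most $(K\rho)^{2p}$.

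These constants do not depend on $\rho$. For a small fixed $\rho$, the tail is less than half of $e^{-Kp}\rho^p$. So the full operator has $cp^{d_*}$ singular values of size at least $e^{-K'p}$ for all large $p$, as required. ∎
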